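\documentclass{article}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{enumerate,amsmath,amsthm,amssymb}

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Q{\mathbb Q}
\def\EQ{\mathbb E^{\mathbb Q}}
\def\R{\mathbb R}
\def\dif{\mathrm d}
\def\ep{\varepsilon}
\def\F{\mathcal F}
\def\A{\mathcal A}
\def\one{\mathbf 1}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\title{When does learning from the past justify investing at a loss?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor acquires a project gradually and irreversibly while observing its unknown value in Brownian noise. Each purchase instantly reveals a proportional part of a hidden record of length $\delta$. We ask when she should buy although the expected value of the project is negative. We allow divisible investments, a discount rate $r>0$, and any prior that has a finite mean and charges both signs. If $r\delta\le1$, she never buys at a negative expected value. If $r\delta>\theta$, where $\theta\approx1.225$ is an explicit universal constant, she does so with positive probability, whatever the prior and the noise level. Both constants are sharp: strictly between them, every bounded prior produces both behaviours as the noise level varies. The proof gives explicit prior-free bounds on the investment boundary, and shows that the weak-signal limit is the extremal case when $r\delta\le\theta$.
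\end{abstract}

\section{Introduction}

Suppose that a project has an unknown value $\mu$, and that an investor watches a Brownian motion with drift $\mu$ and diffusion coefficient $\sigma$. In the model of \textbf{learning from the past} of Tolonen-Weckstr\"om~\cite{TW}, a further stretch of the same signal, of length $\delta$, is hidden from outsiders. Owning a share $U_t\in[0,1]$ gives immediate access to a part of length $\delta U_t$. The investor chooses a nondecreasing process $U$ to maximize
\begin{equation}\label{informal}
\E\left[\int_0^\infty e^{-rt}\mu\,\dif U_t\right].
\end{equation}

Two motives compete here. Waiting brings free observations, which argues for demanding a strictly positive expected value before buying. Buying brings observations without delay, which argues for accepting a negative one. Which motive wins?

One would expect the answer to depend on the shape of the prior and on the quality of the signal. We show that, outside a narrow window, it depends on the single number $r\delta$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and define
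\begin{equation}\label{alpha}
(1-\alpha^2)\phi(\alpha)=\alpha^3\Phi(\alpha),\quad \alpha\in(0,1),\qquad\theta:=\frac1{2\alpha^2}.
\end{equation}
The root is unique, since the left-hand side decreases and the right-hand side increases on $(0,1)$. Numerically, $\alpha\approx0.639$ and $\theta\approx1.225$.

Say that a strategy \emph{buys at a loss} if, with positive probability, it acquires a positive share while the conditional mean of $\mu$ is negative. For divisible investments and any prior that has a finite mean and charges both signs, we prove the following (Theorems~\ref{thm:loss} and~\ref{thm:window}).
\begin{itemize}
\item If $r\delta\le1$, no optimal strategy buys at a loss.
\item If $r\delta>\theta$, every optimal strategy buys at a loss.
\item If $1<r\delta<\theta$, every optimal strategy buys at a loss when $\sigma$ is small. If the prior is bounded, none does when $\sigma$ is large.
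\end{itemize}
We do not settle whether the second statement extends to $r\delta=\theta$.

The first statement comes from a short scaling argument. The second is our main contribution, and it rests on a bound for the investment boundary (Theorem~\ref{thm:boundary}). Let $Y$ be the distance, in units of $\sigma$, from the cumulative observation to the level at which the conditional mean of $\mu$ vanishes. If a length $a$ of the record is still hidden, then under every such prior the investor
\begin{equation}\label{introbounds}
\text{buys when }\ Y>\Big(\frac1{\sqrt{2r}}-\alpha\sqrt a\Big)^+,\qquad\text{and waits when }\ Y<-\alpha\sqrt a .
\end{equation}
The first bound cannot be improved for $ra\le\theta$, and it reaches zero at $ra=\theta$.

For a general prior the problem has three state variables, and the zero level is a curve with no explicit form. The observation that makes it tractable is that the unnormalized posterior mean, divided by the signed distance to that curve, is space-time superharmonic (Lemma~\ref{lem:Psi}). Multiplying this quotient by an explicit solution of the weak-signal equation gives a subsolution for every prior, as long as $ra\le\theta$. We compare it with the true marginal value along an optimal trajectory, so no regularity of the free boundary is needed.

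\subsection{Related literature}

The closest work is~\cite{TW}. It treats a two-point prior and $N$ equal tranches, and proves that each tranche is bought at a threshold determined by smooth fit. Investment at a negative expected value appears there in a numerical example, and the divisible problem is left open. Our results give conditions for the phenomenon in that setting too (Proposition~\ref{prop:discrete}). In the related learning-by-doing model, investment raises the rate of future observations. There, \cite[Corollary~4.6]{LBD} gives a sufficient condition, again for a two-point prior, for the boundary to stay above break-even.

The value of waiting is the subject of~\cite{MS,DP}, and it is studied with an unknown drift in~\cite{DMV}. That information produced by investment can justify a negative net present value goes back at least to Roberts and Weitzman~\cite{RW}. Pindyck~\cite{Pi} contrasts uncertainty resolved by investing with uncertainty resolved by time. We are not aware of an earlier prior-free criterion that decides between the two effects. Sequential problems with an arbitrary prior on a Brownian drift are studied, for example, by Ekstr\"om and Vaicenavicius~\cite{EV}.

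Several of our tools are borrowed. After a change of clock, the problem resembles a time-to-build model~\cite{MP} or a swing option with a bounded exercise rate. Lemmas~\ref{lem:basic} and~\ref{lem:max} adapt the approach of Bender and Dokuchaev~\cite{BD} to such options: weak compactness, concavity in the volume, and switching according to a marginal value. Lemma~\ref{lem:boundary} is a lattice argument in the style of Topkis~\cite{To}. The constant $\alpha$ and the function $p$ in Section~\ref{sec:explicit} come from the classical problem of stopping the integral of a Wiener process on a finite horizon~\cite{Mi}, which is related to the one-armed bandit of~\cite{CR}. We pass from $p$ to our candidate by applying a Wiener--Hopf factor, a standard device in real options~\cite{BL}.

\subsection{Structure of the article}

Section~\ref{sec:setup} formulates the problem. Section~\ref{sec:candidate} describes optimal strategies through a marginal value and constructs an explicit candidate for it. Section~\ref{sec:comparison} compares the two under a general bounded prior. The main results are in Section~\ref{sec:main}. Section~\ref{sec:sensitivity} varies the noise level, which proves sharpness, and then the number of tranches.

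\section{Problem set-up}\label{sec:setup}

Fix $r,\delta,\sigma>0$. Throughout, a \emph{prior} is a probability measure $\xi$ on $\R$ that has a finite first moment and gives positive mass to both $(-\infty,0)$ and $(0,\infty)$. It is \emph{bounded} if its support is bounded.

Given $\mu$, past and future increments of the signal are independent and have the same law. We therefore arrange them in the order in which they are read, and measure time by the total length $s=t+\delta U_t$ read so far. On this clock the investor observes
\[
X_s=\mu s+\sigma W_s,
\]
where $\mu\sim\xi$ and $W$ is an independent Brownian motion. Let $(\F_s)$ be the filtration of $X$, and let $M_s:=\E[\mu|\F_s]$.

A \emph{control} is a progressively measurable functional $u$ of $X$ with values in $[0,1]$. We write
\[
A_s:=\int_0^su_t\,\dif t,\qquad C_s:=s-A_s .
\]
Here $A_s$ is the length of the past that has been read, $A_s/\delta$ is the share owned, and $C_s$ is calendar time. An interval on which $u=1$ is thus a purchase made at a single calendar date. A \emph{strategy with capacity $a$} is a control with $A_\infty\le a$. For such a strategy we put
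\[
a_s:=a-A_s,\qquad T:=\inf\{s:A_s=a\}\in[a,\infty].
\]
Up to the factor $1/\delta$, problem~\eqref{informal} is the case $a=\delta$ of
\begin{equation}\label{problem}
\sup_{A_\infty\le a}\E\left[\mu\int_0^\infty e^{-rC_s}\,\dif A_s\right].
\end{equation}
We take~\eqref{problem} as the definition of the divisible problem. For a two-point prior, its value is the limit of the values of the $N$-tranche problems in~\cite{TW}; see~\eqref{sandwich}. A strategy \emph{buys at a loss} if
\[
\E\int_0^\infty\one_{\{M_s<0\}}\,\dif A_s>0 .
\]

Replacing $(X,\mu)$ by $(X/\sigma,\mu/\sigma)$ divides all payoffs by $\sigma$. We take $\sigma=1$ until the statement of Theorem~\ref{thm:boundary}.

It is convenient to work under the Wiener measure $\Q$, which is equivalent to the law of $X$ on each $\F_s$. For a finite signed measure $\nu$ on $\R$, with total variation norm $\|\nu\|$, define
\[
\nu_{s,x}(\dif m):=e^{mx-m^2s/2}\nu(\dif m),\qquad f(s,x):=\nu_{s,x}(\R),\qquad\bar f(s,x):=\|\nu_{s,x}\| .
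\]
The map $(s,x)\mapsto\nu_{s,x}$ is norm-continuous on $\{s>0\}$. We write $\nu_s,f_s,\bar f_s$ for the values at $(s,X_s)$. Both $f_s$ and $\bar f_s$ are $\Q$-martingales. By Girsanov's theorem, if $\nu(\dif m)=m\,\xi(\dif m)$, then $f_s$ has the sign of $M_s$, and~\eqref{problem} equals
\begin{equation}\label{V}
V(\nu,a):=\sup_{A_\infty\le a}\EQ\int_0^\infty e^{-rC_s}f_s\,\dif A_s .
\end{equation}
We use~\eqref{V} for every finite signed measure $\nu$.

If $\nu=m\,\xi(\dif m)$ for a prior $\xi$ and $s>0$, then $f_x>0$ and $f(s,\cdot)$ maps $\R$ onto $\R$. Its unique zero $x_0(s)$ is the \emph{break-even level}. Thus $M_s<0$ exactly when $X_s<x_0(s)$.

\section{Finding a candidate solution}\label{sec:candidate}

\subsection{The marginal value of investing}

Put $z=e^{-ra}$ and $Z_s=ze^{rA_s}$. Strategies correspond to adapted, absolutely continuous processes satisfying the linear constraints
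\begin{equation}\label{constraints}
Z_0=z,\qquad0\le\dot Z\le rZ,\qquad Z\le1 .
\end{equation}
Fubini's theorem and the martingale property give
\[
\EQ\int_0^\infty re^{-rs}f_sZ_s\,\dif s=z\nu(\R)+\EQ\int_0^\infty e^{-rs}f_s\,\dif Z_s .
\]
Since $e^{-rs}\dif Z_s=rze^{-rC_s}\dif A_s$, it follows that
\begin{equation}\label{J}
J(\nu,z):=\sup_Z\EQ\int_0^\infty re^{-rs}f_sZ_s\,\dif s=z\big(\nu(\R)+rV(\nu,a)\big).
\end{equation}
For any control, with no restriction on $A_\infty$, the process $1\wedge ze^{rA}$ satisfies~\eqref{constraints}.

\begin{lem}\label{lem:basic}
Let $\nu$ be a finite signed measure and $a>0$.
\begin{enumerate}[(i)]
\item An optimal strategy exists.
\item $J(\nu,\cdot)$ is concave and differentiable on $(0,1)$. The marginal value
\begin{equation}\label{H}
H(\nu,a):=J_z(\nu,e^{-ra})=\nu(\R)+rV(\nu,a)-V_a(\nu,a)
\end{equation}
satisfies, for every optimal strategy,
\begin{equation}\label{envelope}
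H(\nu,a)=\EQ\int_0^Tre^{-rC_s}f_s\,\dif s .
\end{equation}
\item $H$ is jointly continuous, positively homogeneous in $\nu$ and nondecreasing in $a$. Moreover, $|H(\nu,a)|\le e^{ra}\|\nu\|$.
\end{enumerate}
\end{lem}

\begin{proof}
The derivatives $\dot Z$ allowed by~\eqref{constraints} form a closed convex set of progressive processes in $L^2(e^{-rs}\dif s\otimes\Q)$, bounded by $r$. This set is weakly compact. The objective is weakly continuous on it, because $f\in L^1(e^{-rs}\dif s\otimes\Q)$. This proves (i).

Concavity holds because the objective and the constraints are linear in $(z,Z)$. Let $A$ be optimal, and put $\hat A_s:=A_s+(s-T)^+$. The function
\[
z'\mapsto\EQ\int_0^\infty re^{-rs}f_s\,\big(1\wedge z'e^{r\hat A_s}\big)\,\dif s
\]
lies below $J(\nu,\cdot)$ and touches it at $z$. We have $ze^{r\hat A_s}\ne1$ for $s\ne T$. By dominated convergence, the function is therefore differentiable at $z$, and its derivative is the right-hand side of~\eqref{envelope}. A concave function touched from below in this way is differentiable, with the same derivative. This proves (ii).

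Finally, $|J(\nu,z)-J(\nu',z)|\le\|\nu-\nu'\|$. If differentiable concave functions converge pointwise to a differentiable limit, their derivatives converge locally uniformly. Hence $H$ is continuous. The other claims in (iii) follow from~\eqref{J}, concavity and~\eqref{envelope}.
\end{proof}

The sign of $H$ tells the investor what to do. We write $H^-=\max\{-H,0\}$.

\begin{lem}\label{lem:max}
Fix an optimal strategy for $(\nu,a)$. Let $H_s:=H(\nu_s,a_s)$ for $s<T$, and $H_s:=0$ for $s\ge T$. Then $(H_s)$ has continuous paths. Almost everywhere on $\{s<T\}$,
\begin{equation}\label{switch}
u_s=1\ \text{ if }H_s>0,\qquad u_s=0\ \text{ if }H_s<0 .
\end{equation}
Moreover, for a continuous $\Q$-local martingale $\mathcal N$,
\begin{equation}\label{dH}
\dif H_s=-r(f_s+H_s^-)\,\dif s+\dif\mathcal N_s\qquad\text{on }[0,T].
\end{equation}
\end{lem}

\begin{proof}
Fix $s>0$. The payoff of $1\wedge ze^{rA}$ in~\eqref{J} is locally Lipschitz in $(\nu,z)$, uniformly over controls. So one countable family of controls gives the supremum $J(\nu_{s,x},z)$ for all $(x,z)$. It follows that, on $\{s<T\}$, the continuation of our strategy after $s$ is almost surely optimal for $(\nu_s,a_s)$. Otherwise, switching to a member of the family on a suitable event in $\F_s$ would improve it. By~\eqref{envelope},
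\begin{equation}\label{adjoint}
e^{-rC_s}H_s=\EQ\left[\int_{s\wedge T}^Tre^{-rC_t}f_t\,\dif t\,\Big|\,\F_s\right].
\end{equation}
The right-hand side has a continuous version that vanishes from $T$ on, because the filtration is Brownian. The left-hand side is continuous on $(0,T)$ by Lemma~\ref{lem:basic}. The two sides are therefore indistinguishable.

Let $\hat u$ equal $u$ before $T$ and $1$ afterwards, and let $u'$ be any control. Differentiate the payoff in~\eqref{J} along the controls $\hat u+\epsilon(u'-\hat u)$ at $\epsilon=0+$. The difference quotients of $1\wedge ze^{rA_t}$ are bounded by $rt$, so dominated convergence applies. Optimality, Fubini's theorem and~\eqref{adjoint} give
\[
0\ge\EQ\int_0^Tr^2e^{-rt}f_tZ_t\int_0^t(u_s'-u_s)\,\dif s\,\dif t=rz\,\EQ\int_0^T(u_s'-u_s)e^{-rC_s}H_s\,\dif s .
\]
The choice $u'=\one_{\{H>0\}}$ proves~\eqref{switch}. In particular,
\begin{equation}\label{slack}
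(1-u_s)H_s=-H_s^- .
\end{equation}
By~\eqref{adjoint}, the drift of $H$ is $r(1-u_s)H_s-rf_s$, and~\eqref{dH} follows.
\end{proof}

Let $S(\nu):=\sup_\tau\EQ[e^{-r\tau}f_\tau]$, where $\tau$ ranges over bounded stopping times. This is the value of investing without any learning from the past. It is nonnegative and $1$-Lipschitz in $\nu$.

\begin{lem}\label{lem:scaling}
If $ra\le1$, then
\begin{equation}\label{short}
H(\nu,a)\le\nu(\R)-(1-ra)S(\nu).
\end{equation}
For any $a>0$, every optimal strategy satisfies $f_T\ge S(\nu_T)$ on $\{T<\infty\}$.
\end{lem}

\begin{proof}
Given a strategy, let $T_v:=\inf\{s:A_s\ge v\}$. Then $T_v-v$ is nondecreasing in $v$, and the payoff is
\begin{equation}\label{units}
\int_0^a\EQ\big[e^{-r(T_v-v)}f_{T_v};\,T_v<\infty\big]\,\dif v .
\end{equation}
For $k>1$, define stopping times $T'_{kv}:=T_v+(k-1)v$. Since $T'_v-v$ is nondecreasing, the adapted process $A'_s:=\operatorname{Leb}\{v\in(0,ka]:T'_v\le s\}$ is $1$-Lipschitz. It is a strategy with capacity $ka$. We have $T'_{kv}-kv=T_v-v$, so by the martingale property its payoff is $k$ times~\eqref{units}.

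Thus $V(\nu,a)/a$ is nondecreasing, that is, $V_a\ge V/a$. The strategies $(s-\tau)^+\wedge a$ show that $V/a\ge S$. Now~\eqref{short} follows from~\eqref{H}. For the last claim, apply~\eqref{short} to $(\nu_s,a_s)$ and let $s\uparrow T$, so that $a_s\to0$ and $H_s\to0$.
\end{proof}

For $\nu=m\,\xi(\dif m)$ and $s,a>0$, define
\[
b^-(s,a):=\sup\{x:H(\nu_{s,x},a)<0\},\qquad b^+(s,a):=\inf\{x:H(\nu_{s,x},a)>0\}.
\]

\begin{lem}\label{lem:boundary}
Almost everywhere on $\{s<T\}$, every optimal strategy has $u_s=1$ if $X_s>b^+(s,a_s)$, and $u_s=0$ if $X_s<b^-(s,a_s)$. Moreover,
\[
b^-(s,a)\le b^+(s,a)\le b^-(s,a')\qquad\text{for }0<a'<a .
\]
In particular, for each $s$ the two boundaries agree for all but countably many $a$.
\end{lem}

\begin{proof}
Let $x<x'$ and $z<z'$, and write $J(x,z)$ for $J(\nu_{s,x},z)$. Take $Z$ optimal for $(x',z)$ and $Z'$ optimal for $(x,z')$. Then $Z\vee Z'$ is admissible from $z'$, and $Z\wedge Z'$ is admissible from $z$. Hence
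\begin{align*}
&J(x',z')-J(x',z)-J(x,z')+J(x,z)\\
&\qquad\ge\EQ\int_0^\infty re^{-rt}\big(f(s+t,x'+X_t)-f(s+t,x+X_t)\big)(Z_t'-Z_t)^+\,\dif t>0 .
\end{align*}
So $H(\nu_{s,x},a)$ is nondecreasing in $x$. This gives $b^-\le b^+$ and, by~\eqref{switch}, the first claim.

Now take $z=e^{-ra}$ and $z'=e^{-ra'}$. If $H(\nu_{s,x},a')\ge0$, then $J(x,z')\ge J(x,z)$ by concavity. The display gives $J(x',z')>J(x',z)$, and so $H(\nu_{s,x'},a)>0$ for every $x'>x$. Therefore $b^+(s,a)\le b^-(s,a')$. The open intervals $(b^-(s,a),b^+(s,a))$ are thus pairwise disjoint, and only countably many can be nonempty.
\end{proof}

\subsection{The weak-signal case}\label{sec:explicit}

If a prior with mean zero is concentrated near the origin, then $f(s,x)$ is approximately a multiple of $x$. Lemma~\ref{lem:max} then suggests that the marginal value is approximately a multiple of a solution $h(a,y)$ of
\begin{equation}\label{heq}
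\tfrac12h_{yy}+ry=h_a\one_{\{h>0\}}-rh^- .
\end{equation}
This is only motivation. We now construct a solution of~\eqref{heq}, and later use only the properties proved in Lemma~\ref{lem:h}. Set
\[
c:=\frac1{\sqrt{2r}},\qquad B(a):=c-\alpha\sqrt a,\qquad a^*:=\frac\theta r .
\]
Note that $B(a)\ge0$ if and only if $a\le a^*$.

Let $I_n(w):=\frac1{n!}\int_w^\infty(v-w)^n\phi(v)\,\dif v$ and $j_n:=I_n/I_2(-\alpha)$. These functions are positive and decreasing, with Gaussian decay at $+\infty$. They satisfy $j_n'=-j_{n-1}$ for $n\ge1$, and $nj_n=j_{n-2}-wj_{n-1}$ for $n\ge2$. Since $I_0(-\alpha)=\Phi(\alpha)$ and $I_1(-\alpha)=\phi(\alpha)+\alpha\Phi(\alpha)$, equation~\eqref{alpha} says that $I_1(-\alpha)=2\alpha I_2(-\alpha)$. Hence
\[
(j_0,j_1,j_2,j_3)(-\alpha)=(2-2\alpha^2,\ 2\alpha,\ 1,\ \alpha).
\]
It follows that $q(w):=w+j_3(w)$ satisfies
\begin{equation}\label{q}
3q-wq'=q''+2w,\qquad q(-\alpha)=q'(-\alpha)=0,\qquad q''(-\alpha)=2\alpha .
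\end{equation}
For $w>-\alpha$ we also have $0<q'<1$, $0<q<w+\alpha$ and $0<q''<2\alpha$.

With $w=(y-c)/\sqrt a$, define
\begin{equation}\label{h}
h(a,y):=\begin{cases}
y-B(a)\,e^{(y-B(a))/c},&y\le B(a),\\[2pt]
r\big(a^{3/2}q(w)+ca\,q'(w)\big),&y>B(a).
\end{cases}
\end{equation}
This function extends continuously to $a=0$, where it is given by the first line for $y\le c$ and vanishes for $y>c$. In particular, $h(0,\cdot)\le0$. It has linear growth in $y$, uniformly for bounded $a$. For $\eta\ge0$, put
\[
k_\eta(a,y):=(y-\eta)h_y(a,y)-h(a,y).
\]

\begin{lem}\label{lem:h}
The following hold for $a>0$.
\begin{enumerate}[(i)]
\item $h$ is $C^1$ and has the sign of $y-B(a)$. On each side of the curve $y=B(a)$, it is smooth up to the curve and solves~\eqref{heq}.
\item $h_a\ge0$ and $h_a\ge\alpha^2h/a$.
\item $k_0\ge0$ if $a\le a^*$.
\item $k_c\le0$.
\item $k_\eta\le3c$ for every $\eta\ge0$ if $a\le a^*$.
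\end{enumerate}
\end{lem}

\begin{proof}
Write $B=B(a)$ and $E=e^{(y-B)/c}$.

(i) Below the curve, $h_y=1-BE/c>0$ and $\frac12h_{yy}+ry=rh$. Above it, $h=r(p+cp_y)>0$, where $p:=a^{3/2}q(w)$. By~\eqref{q}, $p_a=\frac12p_{yy}+y-c$, and hence $h_a=\frac12h_{yy}+ry$. In that region,
\begin{equation}\label{hder}
h_y=r\big(aq'+c\sqrt a\,q''\big),\qquad h_{yy}=r\big(\sqrt a\,j_1-cj_0\big).
\end{equation}
Both pieces vanish on the curve. Their $y$-derivatives there are $1-B/c$ and $2\alpha rc\sqrt a$, and both equal $\alpha\sqrt a/c$. So $h$ is $C^1$.

(ii) Below the curve, $h_a=\alpha^2E/(2c)>0\ge h$. For $w\ge-\alpha$ we have $1-j_0/2\ge\alpha^2$, and integration gives $w+j_1/2\ge\alpha^2(w+\alpha)$. Thus, above the curve,
\[
h_a=r\Big(\sqrt a\,\big(w+\tfrac12j_1\big)+c\big(1-\tfrac12j_0\big)\Big)\ge r\alpha^2\big(\sqrt a\,(w+\alpha)+c\big)\ge\frac{\alpha^2h}a .
\]

(iii) Here $B\ge0$. For $y\le B$ we have $k_0=BE(1-y/c)\ge0$. For $y>B$ we have $\partial_yk_0=yh_{yy}$ with $y>0$. The ratio $j_1/j_0$ is the mean residual life of the normal distribution, which decreases to zero. By~\eqref{hder}, $k_0$ is therefore either decreasing on $(B,\infty)$, or first increasing and then decreasing. It is nonnegative at $B$. It tends to $0$ at infinity, because $h-ray$ and its $y$-derivative have Gaussian decay. Hence $k_0\ge0$.

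(iv) Below the curve, $k_c=-c+BE(2-y/c)$. This is negative if $B\le0$. If $B>0$, it increases in $y$, so it is at most $-c(1-B/c)^2$. Above the curve,
\[
k_c=r\big(a^{3/2}(wq'-q)+ca\,(wq''-q')\big).
\]
The function $wq'-q$ vanishes at $-\alpha$ and at infinity and has derivative $wj_1$, so it is nonpositive. The function $wq''-q'$ has derivative $-wj_0$, so its maximum is $-q'(0)<0$.

(v) For $a\le a^*$ we have $0<h_y\le1$ below the curve. Above it, $0<h_y\le ra+\alpha\sqrt a/c\le\theta+1<3$. Now use (iv) and $k_\eta=k_c+(c-\eta)h_y$.
\end{proof}

\section{Study of the candidate under a bounded prior}\label{sec:comparison}

In this section $\nu=m\,\xi(\dif m)$, where $\xi$ is a prior supported in $[-R,R]$. Then $f$ and $x_0$ are smooth up to and including $s=0$. We write
\[
\A:=\partial_s+\tfrac12\partial_{xx},\qquad y:=x-x_0(s),\qquad\Psi(s,x):=\frac{f(s,x)}y=\int_0^1f_x(s,x_0(s)+vy)\,\dif v .
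\]
The last expression shows that $\Psi$ is smooth and positive. For $|y|\le1$ it gives $\Psi\le Re^R\bar f$, and for $|y|\ge1$ we have $\Psi\le|f|$. Hence, for a constant $L$,
\begin{equation}\label{growth}
(1+|y|)\Psi\le L\bar f .
\end{equation}

The next lemma contains the only information about the shape of the prior that we need.

\begin{lem}\label{lem:Psi}
The function $\lambda:=-\A\Psi/\Psi$ satisfies $0\le\lambda\le R^2$. For any $C^2$ function $g$ of $y$,
\begin{equation}\label{product}
\A(\Psi g)=\Psi\big(\tfrac12g''+\lambda\,(yg'-g)\big).
\end{equation}
\end{lem}

\begin{proof}
Let $\ell:=\log\Psi$. The product rule gives
\[
\A(\Psi g)=\Psi\big(\tfrac12g''+(\ell_x-x_0')g'-\lambda g\big).
\]
For $g(y)=y$ the left-hand side is $\A f=0$. Therefore $\ell_x-x_0'=\lambda y$, which proves~\eqref{product}. It also shows that $\ell_x(s,x_0(s))=x_0'(s)$, so
\[
\lambda(s,x)=\frac{\ell_x(s,x)-\ell_x(s,x_0(s))}{x-x_0(s)}\qquad\text{for }x\ne x_0(s).
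\]
For fixed $s$,
\[
\Psi=\int_0^1\!\!\int e^{vmy}\,m^2e^{mx_0(s)-m^2s/2}\,\xi(\dif m)\,\dif v
\]
is, as a function of $y$, the moment generating function of a positive measure on $[-R,R]$. So $\ell_{xx}$ is the variance of a probability measure on $[-R,R]$, and $0\le\ell_{xx}\le R^2$. The bounds on $\lambda$ follow.
\end{proof}

Fix $\eta\ge0$ and define
\[
\Theta(s,x,a):=\Psi(s,x)\,h(a,y+\eta),\qquad\varrho(s,x,a):=\lambda(s,x)\,k_\eta(a,y+\eta)-r\eta .
\]
By~\eqref{product} and~\eqref{heq}, off the surface $y+\eta=B(a)$ we have
\begin{equation}\label{Theta}
\A\Theta=\Theta_a\one_{\{\Theta>0\}}-r\Theta^--rf+\Psi\varrho .
\end{equation}

\begin{prop}\label{prop:comparison}
Let $\bar a>0$.
\begin{enumerate}[(i)]
\item If $\varrho\ge0$ for all $s\ge0$, $x\in\R$ and $a\in(0,\bar a]$, then $H(\nu,\bar a)\ge\Theta(0,0,\bar a)$.
\item If $\varrho\le0$ on the same set, then $H(\nu,\bar a)\le\Theta(0,0,\bar a)$.
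\end{enumerate}
\end{prop}

\begin{proof}
Follow an optimal strategy for $(\nu,\bar a)$, and let
\[
D_s:=\Theta(s,X_s,a_s)-H_s,\qquad s\le T .
\]
This process is continuous. By~\eqref{growth} and Lemma~\ref{lem:basic}, after enlarging $L$, both $|\Theta|$ and $|D|$ are at most $L\bar f$. Since $\xi$ is bounded, $\sup_{t\le s}\bar f_t$ is integrable for each $s$.

On $[0,T)$, the process $X_s-x_0(s)-B(a_s)$ is a continuous semimartingale with quadratic variation $s$. It therefore spends zero Lebesgue time at $-\eta$. By Lemma~\ref{lem:h}(i) and mollification, It\^o's formula applies to $\Theta$. From~\eqref{dH} and~\eqref{Theta}, the drift of $D$ is
\[
\Psi\varrho+\Gamma,\qquad\text{where}\quad\Gamma:=(\one_{\{\Theta>0\}}-u)\Theta_a+r(H^--\Theta^-).
\]
Put $\kappa:=\min\{r,\alpha^2/\bar a\}$. Lemma~\ref{lem:h}(ii) gives $\Theta_a\ge\kappa\Theta^+$.

(i) We claim that $\Gamma\ge\kappa(1-u)D$ on $\{D>0\}$. If $\Theta>0$, then by~\eqref{slack},
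\[
\Gamma=(1-u)\Theta_a+rH^-\ge\kappa\big((1-u)\Theta+H^-\big)=\kappa(1-u)D .
\]
If $\Theta\le0$, then $H<0$, so $u=0$ and $\Gamma=rD$. This proves the claim.

Suppose that $D_0>0$, and let $\tau$ be the first zero of $D$. On $\{T<\infty\}$ we have $D_T=\Theta(T,X_T,0)\le0$, so $\tau\le T$. Since $\dot C=1-u$, the process $e^{-\kappa C}D$ has nonnegative drift before $\tau$. Localize, stopping in particular when $a_s$ reaches $1/n$, and pass to the limit by dominated convergence. This gives
\[
D_0\le\EQ\big[e^{-\kappa C_s}D_s;\,s<\tau\big]\le Le^{-\kappa(s-\bar a)}\|\nu\| .
\]
Letting $s\to\infty$ yields a contradiction.

(ii) On $\{D<0\}$ we have $\Gamma\le\kappa(1-u)D$. Indeed, if $\Theta>0$, then $H>0$, so $u=1$ and $\Gamma=0$. If $\Theta\le0$, then
\[
\Gamma\le r(H^-+\Theta)\le r\big(H^-+(1-u)\Theta\big)=r(1-u)D\le\kappa(1-u)D .
\]
The argument of (i) therefore applies to $-D$, once we know that $\Theta(T,X_T,0)\ge0$ on $\{T<\infty\}$.

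If $y+\eta\ge c$, then $\Theta(s,x,0)=0$. In the region $y+\eta<c$, let $a\downarrow0$ in~\eqref{Theta}, using the first line of~\eqref{h}. This shows that $\Delta:=f-\Theta(\cdot,\cdot,0)$ satisfies $(\A-r)\Delta\ge0$ there. Also, $\Delta=f$ on the boundary of the region. Start a Brownian motion at a point $(s,x)$ of the region, and stop it at the boundary or after time $n$, whichever comes first. It\^o's formula gives
\[
\Delta(s,x)\le S(\nu_{s,x})+Le^{-rn}\bar f(s,x).
\]
Hence $\Theta(s,x,0)\ge f(s,x)-S(\nu_{s,x})$. At $(T,X_T)$ the right-hand side is nonnegative by Lemma~\ref{lem:scaling}.
\end{proof}

\section{Main results}\label{sec:main}

We return to an arbitrary prior $\xi$, with $\nu=m\,\xi(\dif m)$. The quantities $y$ and $\Psi$ are still well defined for $s>0$.

\begin{prop}\label{prop:bounds}
For $s>0$ and $x\in\R$,
\begin{align}
H(\nu_{s,x},a)&\ge\Psi(s,x)\,h(a,y)&&\text{if }0<a\le a^*,\label{lower}\\
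H(\nu_{s,x},a)&\le\Psi(s,x)\,h(a,y+c)&&\text{if }a>0.\label{upper}
\end{align}
If $\xi$ is supported in $[-R,R]$, then also
\begin{equation}\label{upperR}
H(\nu_{s,x},a)\le\Psi(s,x)\,h\big(a,y+3cR^2/r\big)\qquad\text{if }0<a\le a^*.
\end{equation}
\end{prop}

\begin{proof}
First let $\xi$ be bounded. The measure $\nu_{s,x}$ is a positive multiple of $m\,\xi'(\dif m)$, where $\xi'$ is the posterior at $(s,x)$. By homogeneity, Proposition~\ref{prop:comparison} can be applied from $(s,x)$. We combine Lemma~\ref{lem:Psi} with parts (iii), (iv) and (v) of Lemma~\ref{lem:h}, in that order:
\begin{itemize}
\item for $\eta=0$ and $a\le a^*$, we have $\varrho=\lambda k_0\ge0$;
\item for $\eta=c$ and any $a$, we have $\varrho=\lambda k_c-rc\le0$;
\item for $\eta=3cR^2/r$ and $a\le a^*$, we have $\varrho\le3cR^2-r\eta=0$.
\end{itemize}
This proves all three inequalities for bounded priors.

For a general prior, restrict $\nu$ to $[-n,n]$ and let $n\to\infty$. Since $s>0$, the corresponding measures converge in norm to $\nu_{s,x}$, and the functions $f(s,\cdot)$ and $f_x(s,\cdot)$ converge locally uniformly. So $x_0(s)$ and $\Psi(s,x)$ converge too. Continuity of $H$ gives~\eqref{lower} and~\eqref{upper}.
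\end{proof}

\begin{prop}\label{prop:strict}
If $a>a^*$, then $H(\nu,a)>\big(1+r(a-a^*)\big)\nu(\R)$. In particular, $H(\nu,a)>0$ for every prior with nonnegative mean.
\end{prop}

\begin{proof}
Since $B(a^*)=0$, we have $h(a^*,y)=y$ for $y\le0$. By Lemma~\ref{lem:h}(iii), the ratio $h(a^*,y)/y$ is nondecreasing on $(0,\infty)$. Its limits at $0$ and at infinity are $1$ and $ra^*=\theta>1$. So~\eqref{lower} gives $H(\nu_{s,x},a^*)\ge f(s,x)$, with strict inequality for large $x$.

Follow an optimal strategy up to the time $s:=a-a^*$. Then $s<T$ and $a_s\ge a^*$. Hence $H_s\ge f_s$, and the inequality is strict with positive probability. The local martingale in~\eqref{dH} is a martingale on $[0,s]$, because $|H|$ and $|f|$ are dominated by a multiple of the martingale $\bar f$. Therefore
\[
H(\nu,a)=\EQ\left[H_s+r\int_0^s(f_t+H_t^-)\,\dif t\right]>(1+rs)\,\nu(\R).\qedhere
\]
\end{proof}

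We now restore a general $\sigma>0$. The levels $x_0$ and $b^\pm$ for $X$ are $\sigma$ times the corresponding levels for $X/\sigma$. Together with Lemma~\ref{lem:boundary}, the next theorem proves~\eqref{introbounds}.

\begin{thm}\label{thm:boundary}
Let $\xi$ have a finite first moment and charge both signs. For all $s,a>0$,
\begin{equation}\label{band}
-\alpha\sqrt a\ \le\ \frac{b^-(s,a)-x_0(s)}\sigma\ \le\ \frac{b^+(s,a)-x_0(s)}\sigma\ \le\ \Big(\frac1{\sqrt{2r}}-\alpha\sqrt a\Big)^+ .
\end{equation}
Moreover, $b^-(s,a)\ge x_0(s)$ if $ra\le1$, and $b^+(s,a)<x_0(s)$ if $ra>\theta$.

If $\xi$ is supported in $[-R,R]$ and $ra\le\theta$, then
\begin{equation}\label{sharp}
\frac{b^-(s,a)-x_0(s)}\sigma\ \ge\ \frac1{\sqrt{2r}}\Big(1-\frac{3R^2}{r\sigma^2}\Big)-\alpha\sqrt a .
\end{equation}
In this range, every bounded prior thus attains the upper bound in~\eqref{band} in the limit $\sigma\to\infty$.
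\end{thm}

\begin{proof}
Pass to $(X/\sigma,\mu/\sigma)$, which replaces $R$ by $R/\sigma$. Recall that $h(a,y)$ has the sign of $y-B(a)$. Then~\eqref{upper} gives the lower bound in~\eqref{band}, inequality~\eqref{upperR} gives~\eqref{sharp}, and~\eqref{lower} gives the upper bound in~\eqref{band} for $a\le a^*$.

For $a>a^*$, apply Proposition~\ref{prop:strict} to the posterior at $(s,x_0(s))$, which has mean zero. By continuity of $H$, we get $b^+(s,a)<x_0(s)$. Finally, if $ra\le1$, then~\eqref{short} gives $H(\nu_{s,x},a)\le f(s,x)<0$ for $x<x_0(s)$.
\end{proof}

\begin{thm}\label{thm:loss}
Consider problem~\eqref{problem} with $a=\delta$, any $\sigma>0$, and any prior that has a finite first moment and charges both signs.
\begin{enumerate}[(i)]
\item If $r\delta\le1$, then no optimal strategy buys at a loss.
\item If $r\delta>\theta$, then every optimal strategy buys at a loss. If in addition $\E[\mu]\ge0$, then every optimal strategy almost surely acquires a positive share at calendar time zero.
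\end{enumerate}
\end{thm}

\begin{proof}
We may take $\sigma=1$. In (i), we have $ra_s\le1$ at all times. So on $\{s<T\}$, the inequality $M_s<0$ implies $X_s<x_0(s)\le b^-(s,a_s)$. Lemma~\ref{lem:boundary} gives $u_s=0$ almost everywhere on this event.

For (ii), consider the open set
\begin{equation}\label{O}
O:=\{(s,x):\ 0<s<\delta,\ \ f(s,x)<0<H(\nu_{s,x},\delta-s)\}.
\end{equation}
Every strategy has $a_s\ge\delta-s$, and $H$ is nondecreasing in $a$. By~\eqref{switch}, an optimal strategy therefore has $u_s=1$ almost everywhere on $\{(s,X_s)\in O\}$. Since $X_s$ has a positive density, every optimal strategy buys at a loss whenever $O$ is nonempty.

If $r\delta>\theta$, then Theorem~\ref{thm:boundary} gives $b^+(s,\delta-s)<x_0(s)$ for $0<s<\delta-a^*$. So $O$ is nonempty. If also $\E[\mu]\ge0$, then $H_0>0$ by Proposition~\ref{prop:strict}. By Lemma~\ref{lem:max}, $u=1$ almost everywhere on an initial interval of positive length, and $C=0$ on that interval.
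\end{proof}

\begin{rem}
For a normal prior with current posterior variance $\Sigma_s$, we have $M_s=\Sigma_s(X_s-x_0(s))/\sigma^2$. By~\eqref{band}, the investor buys when $M_s>\Sigma_sB(a_s)^+/\sigma$ and waits when $M_s<-\alpha\Sigma_s\sqrt{a_s}/\sigma$.
\end{rem}

\section{Sensitivity analysis}\label{sec:sensitivity}

\subsection{The noise level}

Between the two constants, the answer depends on $\sigma$. This shows that neither constant in Theorem~\ref{thm:loss} can be improved, even for one fixed bounded prior.

\begin{thm}\label{thm:window}
Fix a prior $\xi$ and $r,\delta>0$.
\begin{enumerate}[(i)]
\item If $r\delta>1$, then for all sufficiently small $\sigma$, every optimal strategy buys at a loss.
\item If $r\delta<\theta$, $\xi$ is supported in $[-R,R]$, and
\[
\frac{3R^2}{r\sigma^2}\le1-\sqrt{\frac{r\delta}\theta},
\]
then no optimal strategy buys at a loss.
\end{enumerate}
\end{thm}

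\begin{proof}
(i) Choose $a\in(1/r,\delta)$. Let $\xi'$ be the probability measure proportional to $e^{mx-m^2/2}\xi(\dif m)$, and write $\E'$ for expectation under this prior. By taking $x$ slightly below the value at which $\E'[\mu]$ vanishes, we can arrange that
\[
\E'[\mu]<0<\E'[\mu]+(ra-1)\E'[\mu^+].
\]
Let $V^\sigma(a')$ be the value~\eqref{problem} with prior $\xi'$, noise level $\sigma$ and capacity $a'$. One possible strategy is to wait until a fixed time $t$ and then buy everything if $X_t>0$. Hence
\[
a'e^{-rt}\,\E'[\mu;\,X_t>0]\le V^\sigma(a')\le a'\,\E'[\mu^+].
\]
Letting $\sigma\to0$ and then $t\to0$ shows that $V^\sigma(a')\to a'\E'[\mu^+]$ for every $a'$. By concavity of~\eqref{J} in $z$, the derivatives converge as well. The marginal value~\eqref{H}, in the original units, therefore satisfies
\[
\E'[\mu]+rV^\sigma(a)-V^\sigma_a(a)\longrightarrow\E'[\mu]+(ra-1)\E'[\mu^+]>0 .
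\]
For every $\sigma$, the measure $\xi'$ is the posterior of $\xi$ at time $s=\sigma^2$ given $X_s=\sigma^2x$. For small $\sigma$ we have $\delta-\sigma^2\ge a$. So the set~\eqref{O} for the normalized problem is nonempty, and the claim follows as in Theorem~\ref{thm:loss}.

(ii) We have $\alpha\sqrt{2r\delta}=\sqrt{r\delta/\theta}$. The hypothesis therefore makes the right-hand side of~\eqref{sharp} nonnegative for all $a\le\delta$. Apply Lemma~\ref{lem:boundary}.
\end{proof}

\subsection{The number of tranches}

We finally turn to the setting of~\cite{TW}. There $\mu\in\{\mu_0,\mu_1\}$ with $\mu_0<0<\mu_1$. The belief is $\Pi_s=\P(\mu=\mu_1|\F_s)$, the break-even belief is $K=-\mu_0/(\mu_1-\mu_0)$, and each of $N$ tranches reveals a length $\ep=\delta/N$. With $F_0=0$, the values are
\[
V_n(\pi)=\sup_\tau\E_\pi\big[e^{-r\tau}\big(\Pi_\tau-K+F_{n-1}(\Pi_\tau)\big)\big],\qquad F_n(\pi)=\E_\pi[V_n(\Pi_\ep)].
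\]
By~\cite[Theorem~5.1]{TW}, the supremum is attained at the first time that $\Pi\ge b_n$, for a threshold $b_n\in(0,1)$.

\begin{prop}\label{prop:discrete}
\begin{enumerate}[(i)]
\item If $n\ge2$ and $e^{r\ep}<n/(n-1)$, then $b_n>K$. If $r\delta\le1$, then $b_n>K$ for all $N$ and all $n\le N$.
\item Fix $\mu_0,\mu_1,\sigma,r,\delta$ with $r\delta>\theta$. Then $b_N<K$ for all sufficiently large $N$.
\end{enumerate}
\end{prop}

\begin{proof}
Iterating the recursion with the strong Markov property, as usual in multiple stopping~\cite{CT}, gives
\begin{equation}\label{multiple}
V_n(\pi)=\max\sum_{i=1}^n\E_\pi\big[e^{-r(\tau_i-(i-1)\ep)}(\Pi_{\tau_i}-K)\big].
\end{equation}
The maximum is over stopping times with $\tau_{i+1}\ge\tau_i+\ep$.

(i) Take an optimal sequence for $V_{n-1}$, and let its $j$th term in~\eqref{multiple} be the largest. Consider the sequence
\[
\tau_1,\dots,\tau_j,\ \tau_j+\ep,\ \tau_{j+1}+\ep,\dots,\tau_{n-1}+\ep .
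\]
Since $\Pi$ is a martingale, it produces the same terms, with the $j$th one repeated. So $V_n\ge\frac n{n-1}V_{n-1}$. Waiting for a time $\ep$ is allowed, and $F_{n-1}(K)>0$. Hence
\[
V_n(K)\ge e^{-r\ep}F_n(K)\ge e^{-r\ep}\frac n{n-1}F_{n-1}(K)>F_{n-1}(K).
\]
Stopping at $K$ is therefore strictly suboptimal, and $b_n>K$. If $r\delta\le1$, then $e^{r\ep}\le e^{1/n}<n/(n-1)$ for $2\le n\le N$. Also $b_1>K$, because $V_1(K)>0$.

(ii) Let $v(\pi)$ be the value~\eqref{problem} for $a=\delta$, divided by $\mu_1-\mu_0$. We claim that
\begin{equation}\label{sandwich}
\ep V_N\le v\le\frac{e^{r\ep}-1}r\,V_N .
\end{equation}
For the first inequality, take $u=1$ on the intervals $[\tau_i,\tau_i+\ep)$ and $u=0$ elsewhere. For the second, take any strategy and any $t\in(0,\ep]$. The times $\tau_i=T_{t+(i-1)\ep}$ are admissible in~\eqref{multiple}. So~\eqref{units}, written under $\P$, gives $v\le\int_0^\ep e^{rt}V_N\,\dif t$. This proves~\eqref{sandwich}, and hence $\ep V_N\to v$.

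Suppose that $b_N\ge K$ for infinitely many $N$, and let $\tau_K$ be the hitting time of $K$. For these $N$ and $\pi<K$, we have $V_N(\pi)=\E_\pi[e^{-r\tau_K}]V_N(K)$. The same identity then holds for $v$. In the divisible problem, it is thus optimal to wait until $\tau_K$ and to continue optimally from there.

However, Proposition~\ref{prop:strict} and continuity give $H_0>0$ for $\pi$ slightly below $K$. By Lemma~\ref{lem:max}, every optimal strategy then starts buying at once. This is a contradiction.
\end{proof}

\begin{rem}
In~\cite[Section~6]{TW}, the inequalities $b_{10}<b_9<b_8<K$ are reported numerically for $r=0.1$, $N=10$ and $N\ep=10$. These parameters give $r\delta=1$, so Proposition~\ref{prop:discrete}(i) rules out this outcome for the parameters as stated. The theorems of~\cite{TW} are not affected, and part (ii) confirms that the phenomenon does occur for a longer past and sufficiently many tranches.
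\end{rem}

\begin{rem}
At $r\delta=\theta$, inequality~\eqref{lower} shows that the marginal value is nonnegative at every posterior with mean zero and full capacity $\delta$. We have not proved that it is positive, so Theorem~\ref{thm:loss}(ii) excludes this single value of $r\delta$. We also do not claim that optimal strategies are unique; the results above apply to each of them.
\end{rem}

\end{document}
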